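# Global Practical Tracking of Networked Strict-Feedback Systems With Finitely Many Transmissions of the Internal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader tracking for a directed network of strict-feedback agents that are observed only through threshold triggers. The nonlinearities are smooth, unknown and of arbitrary growth, and the control coefficients are positive. The leader is bounded and Lipschitz, and links have no noise or delay. Each controller may reset the thresholds of its own sensors. On every graph rooted at the leader, and from every initial state, one fully distributed scheme keeps all signals bounded while transmitting the states other than the outputs only finitely many times. The ultimate error bound is explicit and depends only on the graph and the broadcast threshold. The guaranteed time between broadcasts is independent of the agents, the graph and the initial state, and can be made arbitrarily close to the best possible. With constant thresholds and output feedback alone, the same bounds hold semi-globally. Conversely, no threshold scheme is global for this class if the threshold of the last state has a positive lower bound fixed in advance, or if the number of its transmissions is capped in advance.

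## I. Introduction

In a networked control system, messages travel between agents and also from each agent's sensors to its controller. State triggering reduces both kinds of traffic by sending a signal only after it has changed by a given threshold. The controller must then act on discontinuous and outdated data, which is difficult when the plant is unknown and can escape in finite time.

Adaptive backstepping designs with triggered communication or triggered outputs are given in [2], [3], and asymptotic tracking for a single system with state or output triggering is studied in [4]. Our starting point is the work of Sun, Huang and Song [1], who treat networks with mismatched nonparametric uncertainties. Their main theorem gives semi-global ultimate boundedness without Zeno behavior on balanced, weakly connected graphs. It uses triggered samples of all states throughout the operation, and its residual set depends on unknown neural network weights and approximation errors. They leave intermittent output feedback for future work.

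Funnel and prescribed performance control [5], [6] need no approximators. Sampled versions that use known bounds on the dynamics appear in [7], [8]. Schaa and Berger [9] give a model-free event-triggered version for first-order systems, in which the continuous feedback signal is monitored. The closest recent network result is that of Gkesoulis *et al.* [10]. It covers all leader-rooted graphs with constant broadcast thresholds and gives transient bounds. Its agents are single integrators that know their own states continuously, and its guaranteed inter-event times depend on the initial state. To our knowledge, no earlier result combines global tracking and unknown nonlinearities of arbitrary growth with a finite total number of transmissions of the *internal states*, meaning the states other than the output.

Under the assumptions of Section II, this paper makes three contributions.

i) With constant thresholds, as in [1], semi-global tracking is achieved on every leader-rooted graph without measuring any internal state (Theorem 1). The error bound and the guaranteed spacing of broadcasts do not depend on the nonlinearities.

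ii) If each controller may reset its own sensors, the result becomes global, and the design uses no bound on the plant or the leader (Theorem 2). Only finitely many resets and internal-state transmissions ever occur.

iii) Global results for this class are impossible with constant thresholds, with thresholds that decay on a preassigned schedule, or with a fixed budget of internal-state transmissions (Theorem 3).

Section II formulates the problem. Section III develops the output feedback scheme, and Section IV makes it global. Section V proves the converse, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Basic Graph Theory

The leader is node $0$ and the agents are nodes $1,\dots,N$. We take $a_{ij}>0$ if agent $i$ receives from node $j\ne i$, and $a_{ij}=0$ otherwise. Set
$$p_{ij}=a_{ij}\Big/\sum_{l=0}^N a_{il},\qquad P=[p_{ij}]_{i,j=1}^N .$$
The denominators are positive under Assumption 1 below. For vectors, $|\cdot|$ is the maximum norm.

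### B. Problem Formulation

Agent $i$ has order $n\ge2$, which may depend on $i$, and obeys
$$\dot x_{i,k}=g_{i,k}(t,x_{i,1},\dots,x_{i,k})\,x_{i,k+1}+f_{i,k}(t,x_{i,1},\dots,x_{i,k}),\quad k=1,\dots,n. \tag{1}$$
Its input is $u_i=x_{i,n+1}$ and its output is $y_i=x_{i,1}$.

A *trigger with threshold $\delta$* transmits a signal $s$ whenever $|s-\bar s|$ reaches $\delta$. Here $\bar s$ is the last transmitted value, taken right-continuous. All triggers transmit at $t=0$, and transmission is exact and instantaneous.

Each node $j=0,\dots,N$ broadcasts $y_j$ through a trigger with a constant threshold $\Delta>0$. The held values $\bar y_j$ are the only data exchanged between nodes. Within agent $i$, each measured state $x_{i,k}$ reaches the controller through a separate local trigger, with held value $\bar x_{i,k}$.

The objectives are that:

- all closed-loop signals are bounded;
- the errors $\varepsilon_i=y_i-y_0$ ultimately obey a bound known in advance;
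- events on each channel have a positive minimum spacing, and internal states are transmitted finitely often.

**Assumption 1.** Every agent is reachable from the leader by a directed path.

**Assumption 2.** The leader satisfies $|y_0|\le Y$ and is Lipschitz with constant $Y_0>0$. Both constants are unknown.

**Assumption 3.** The unknown functions $f_{i,k},g_{i,k}$ are of class $C^{n-1}$. On each set $[0,\infty)\times\Omega$ with $\Omega$ compact, they and their partial derivatives up to order $n-1$ are bounded, and $\inf g_{i,k}>0$.

**Lemma 1.** Under Assumption 1, $I-P$ has a nonnegative inverse, and $\eta=(I-P)^{-1}\mathbf 1$ satisfies $\eta_i\ge1$.

**Proof.** The random walk with transition probabilities $p_{ij}$ reaches node $0$ within $N$ steps with positive probability. Thus every row sum of $P^N$ is below one, and $(I-P)^{-1}=\sum_{l\ge0}P^l$. ∎

**Remark 1.** The model of [1] has $g_{i,k}=1$ and smooth time-invariant $f_{i,k}$, so it satisfies Assumption 3. A balanced, weakly connected graph is strongly connected, so the assumptions of [1] imply Assumption 1. Boundedness of $y_0$ is implicit there, and it is necessary for bounded signals with bounded errors. On a tree, $\eta_i$ is the depth of agent $i$.

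## III. Distributed Control Using Intermittent Output Feedback

Choose any $\rho\in(0,\Delta/2)$ and $\kappa>0$. Each agent generates a reference $w_i$ and keeps its output within $\rho$ of it. The generator is
$$\dot w_i=-K_i\operatorname{sat}(\bar e_i/\Delta),\qquad \bar e_i=w_i-\sum_{j=0}^Np_{ij}\bar y_j,\qquad w_i(0)=y_i(0), \tag{2}$$
where $\operatorname{sat}$ is the projection onto $[-1,1]$. The gain $K_i$ starts at $\kappa$ and a flag $q_i$ starts at $0$. They are updated by
$$\begin{aligned}
&q_i=0\text{ and }|\bar e_i|\le\Delta: && q_i\leftarrow1,\\
&q_i=1\text{ and }|\bar e_i|\ge4\Delta: && q_i\leftarrow0,\quad K_i\leftarrow K_i+\kappa .
\end{aligned} \tag{3}$$
For the analysis only, define
$$L=\kappa\lceil Y_0/\kappa\rceil,\qquad W=\max\{Y,\max_i|y_i(0)|\}+2\Delta\max_i\eta_i .$$

**Lemma 2.** Let Assumptions 1–2 hold. Suppose that on $[0,T)$ all outputs are continuous and satisfy $|y_i-w_i|\le\rho$. Then:

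(a) $K_i\le L$ and $|w_i|\le W$ on $[0,T)$.

(b) Consecutive broadcasts of any node are separated by at least
$$(\Delta-2\rho)/L. \tag{4}$$

(c) If $T=\infty$, then
$$|\varepsilon_i(t)|\le6\Delta\eta_i,\qquad i=1,\dots,N, \tag{5}$$
for all $t$ outside a bounded set of measure at most $2NLW/\kappa^2$.

**Proof.** See Appendix A.

We now consider one agent satisfying Assumption 3 and drop the index $i$. Call $w:[0,\infty)\to\mathbb R$ *admissible* if $|w|\le W$ and $w$ is $L$-Lipschitz. The constants in Lemmas 4–6 may depend on the plant, $\rho$, $W$ and $L$. Any further dependence is stated.

We use a feedback law of the type introduced in [6]. Let $\beta(s)=s/(1-s^2)$. For $\zeta=(v,w,\psi_2,\dots,\psi_n)\in\mathbb R^{2n}$ with $v\in\mathbb R^n$, put $\psi_1=\rho$, $\alpha_0=w$, and
$$z_k=\frac{v_k-\alpha_{k-1}}{\psi_k},\qquad \alpha_k=-\beta(z_k),\qquad U(\zeta)=\alpha_n. \tag{6}$$
These functions are smooth on the open set $\mathcal D$ where $\psi_k>0$ and $|z_k|<1$ for all $k$. For $\theta<1$ and $\Psi\ge1$, let
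$$C(\theta,\Psi)=\{\zeta\in\mathcal D:\ |w|\le W,\ \ |z_k|\le\theta\ (k\ge1),\ \ 1\le\psi_k\le\Psi\ (k\ge2)\}.$$
This set is compact, because $v_k=\alpha_{k-1}+\psi_kz_k$ makes it a continuous image of a box.

Given a time $t_0$ and a point $v^0$ with $|v^0_1-w(t_0)|<\rho$, we *start the widths from $v^0$* by setting, for $k=2,\dots,n$ in turn,
$$\psi_k(t)=1+2|v_k^0-\alpha_{k-1}^0|\max\{0,\,1-(t-t_0)\}. \tag{7}$$
Here $\alpha^0_{k-1}$ is computed by (6) from $v^0$, $w(t_0)$ and the values $\psi_j(t_0)$ already chosen. At the starting point, $|z_k|<1/2$ for $k\ge2$.

The same law will be applied to two sets of coordinates. For a nondecreasing function $\Phi$, call a locally absolutely continuous $v$ a *$\Phi$-chain* if, almost everywhere and with $v_{n+1}=u$,
$$\dot v_k=\gamma_kv_{k+1}+\phi_k,\qquad \gamma_k>0,\qquad \max\{\gamma_k,\gamma_k^{-1},|\phi_k|\}\le\Phi\big(\max_{j\le k}|v_j|\big). \tag{8}$$

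**Lemma 3.** There is a function $\Phi$, depending only on the plant, with the following property. Along every solution with locally bounded input, both $x$ and $\xi=(y,\dot y,\dots,y^{(n-1)})$ are $\Phi$-chains, $|\xi|\le\Phi(|x|)$, and $|x|\le\Phi(|\xi|)$.

**Lemma 4.** Let $v$ be a $\Phi$-chain, with this $\Phi$, on an interval $I$ with least element $t_0$. Let $w$ be admissible and let $\psi$ have the form (7). Suppose $\zeta=(v,w,\psi)\in\mathcal D$ on $I$ and $|u-U(\zeta)|\le1$ almost everywhere.

(a) If $\zeta(t_0)\in C(\theta,\Psi)$, then $\zeta\in C(\theta',\Psi)$ on $I$, where $\theta'\in[\theta,1)$ depends on $\theta$ and $\Psi$.

(b) There is $\theta_*<1$, independent of $t_0$ and $\zeta(t_0)$, such that $\zeta(t)\in C(\theta_*,1)$ for all $t\in I$ with $t\ge t_0+n+1$.

**Proof of Lemmas 3 and 4.** See Appendix B.

The **output mode** with step $h\in(0,1]$, started at time $s_0$, is defined as follows. The local trigger of $x_1$ has threshold $h^n$. Let $s_l=s_0+lh$, and apply $u=0$ on $[s_0,s_{n-1})$. For $l\ge n-1$, form $\hat\xi_l\in\mathbb R^n$ from the backward differences
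$$\hat\xi_{l,k}=h^{1-k}\sum_{j=0}^{k-1}(-1)^j\binom{k-1}{j}\bar x_1(s_{l-j}). \tag{9}$$
At $t_0=s_{n-1}$, start the widths from $\hat\xi_{n-1}$. Then apply
$$u(t)=U(\hat\zeta_l)\ \text{ on }[s_l,s_{l+1}),\qquad \hat\zeta_l=(\hat\xi_l,w(s_l),\psi(s_l)). \tag{10}$$

**Lemma 5.** Given $R>0$ and $\theta\in[0,1)$, there are $h_*>0$, $R'>0$ and $\theta'<1$ with the following property. Suppose $w$ is admissible, $h\le h_*$, $|x(s_0)|\le R$ and $|x_1(s_0)-w(s_0)|\le\theta\rho$. Then every $\hat\zeta_l$ lies in $\mathcal D$, the solution exists on $[s_0,\infty)$, and
$$|x|\le R',\qquad |u|\le R',\qquad |x_1-w|\le\theta'\rho .$$

**Proof.** See Appendix C.

**Theorem 1.** Let Assumptions 1–3 hold and let $R>0$. There is $h_*>0$, depending on $R$ and the problem data, with the following property. If every agent runs (2), (3) and the output mode from $s_0=0$ with a step at most $h_*$, then for all initial states with $|x_i(0)|\le R$:

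i) all signals exist and are bounded on $[0,\infty)$;

ii) the bound (5) holds outside a bounded set of times of measure at most $2NLW/\kappa^2$;

iii) the broadcasts of each node are separated by at least (4), and the events on each local channel have a positive minimum spacing.

All thresholds are constant, and no internal state is measured.

**Proof.** See Appendix D.

## IV. Distributed Control Using Finitely Many Internal-State Transmissions

The step $h_*$ is unknown. Reducing $h$ after each failure need not help, since a failure may leave the state where a still smaller step is required. We therefore follow each failure with a recovery that returns the state to one fixed compact set. The controller does not need to know this set.

### A. Event Triggering Mechanism

Each agent now has local triggers on all its states. Its controller may *reset* them, that is, request a fresh sample from each and assign new thresholds. Every sensor still watches only its own scalar signal, and the broadcast triggers are unchanged.

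For $\zeta\in\mathcal D$, let $d(\zeta)$ be the largest of $1,\frac12,\frac14,\dots$ such that
$$|\zeta'-\zeta|\le d(\zeta)\quad\Longrightarrow\quad \zeta'\in\mathcal D\ \text{ and }\ |U(\zeta')-U(\zeta)|\le1. \tag{11}$$
This function involves no plant data. By uniform continuity, it has a positive lower bound on each compact subset of $\mathcal D$.

The **recovery mode** starts at a time $t_0$ with $|x_1(t_0)-w(t_0)|<\rho$ and lasts $n+1$ time units. It begins with a reset, and the widths are started from $x(t_0)$. Write $\zeta=(x,w,\psi)$. At each reset time $t_r$, the controller sets all $n$ local thresholds to $d(\zeta(t_r))$ and holds $u=U(\zeta(t_r))$ until the next reset, at
$$t_{r+1}=\inf\{t>t_r:\ |\zeta(t)-\zeta(t_r)|=d(\zeta(t_r))\}. \tag{12}$$
The sensors detect this condition for the components of $x$. The controller detects it for $w$ and $\psi$, which it computes itself.

**Lemma 6.** For admissible $w$, the recovery mode runs to its end with bounded signals, finitely many resets, and $|x_1-w|<\rho$. At its end,
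$$|x|\le R_*,\qquad |x_1-w|\le\theta_*\rho, \tag{13}$$
where $R_*$ and $\theta_*<1$ are independent of the starting time and state.

**Proof.** See Appendix E.

### B. Controller Design

Each agent runs (2) and (3) at all times. Independently of the other agents, it executes rounds $m=1,2,\dots$, beginning at $t=0$.

Round $m$ consists of the recovery mode, followed by the output mode with $h=2^{-m}$. When the output mode starts, a reset assigns the threshold $h^n$ to $x_1$ and the threshold $1/h$ to $x_2,\dots,x_n$. The round ends, and the next one begins, at the first of the following alarms:

- **(A1)** a trigger of $x_2,\dots,x_n$ fires;
- **(A2)** $|\bar x_1-w|\ge\rho-2h^n$;
- **(A3)** at some $s_l$ with $l\ge n-1$, either $\hat\zeta_l\notin\mathcal D$ or $|U(\hat\zeta_l)|>1/h$.

The alarms are checked in this order, before a new input is applied. If none occurs, the round continues forever.

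**Remark 2.** Several ingredients have precedents. Replacing states by estimated output derivatives is the classical route to semi-global output feedback [11]; see [8] for derivative-free sampled funnel control. An input is held within a constant of a funnel law in [9], and a central triggering condition is split among sensors in [12]. Switching through candidate controllers goes back to [13], [14], and online rescaling of sensor resolution to [15]. Driving local trackers from a distributed leader estimate is suggested in [10, Remark 12]. What makes the switching terminate here is that the set (13) does not depend on earlier failures.

**Theorem 2.** Consider the network (1) under Assumptions 1–3 and the scheme above, with any $\Delta>0$, $\rho\in(0,\Delta/2)$ and $\kappa>0$. For every initial state:

i) all closed-loop signals exist and are bounded on $[0,\infty)$;

ii) each agent performs finitely many resets and transmits $x_{i,2},\dots,x_{i,n}$ finitely many times, and its number of rounds has a bound independent of the initial internal states;

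iii) $|y_i(t)-y_0(t)|\le6\Delta\eta_i$ for all $i$ and all $t$ outside a bounded set of measure at most $2NLW/\kappa^2$;

iv) consecutive broadcasts of each node are at least $(\Delta-2\rho)/(Y_0+\kappa)$ apart, and the event instants of each local trigger and each input have a positive minimum spacing.

**Proof.** We treat stability, performance and event spacing in turn.

**1) Stability analysis.** Steps 1 and 2 concern one agent driven by an arbitrary admissible $w$ with $w(0)=x_1(0)$.

*Step 1: Every round is well defined.* Suppose a round starts with $|x_1-w|<\rho$, as the first one does. Lemma 6 covers its recovery mode. In the output mode, before any alarm,
$$|x_k-x_k(s_0)|<1/h\ \ (k\ge2),\qquad |x_1-w|<\rho-h^n,\qquad |u|\le1/h. \tag{14}$$
Thus $x$ and $\dot x$ are bounded, output events cannot accumulate, and the solution continues until an alarm or forever.

At an alarm, $|x_1-w|<\rho$. This follows from (14) and continuity, or from (13) if the alarm occurs at $s_0$. Hence the next round can start.

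*Step 2: There is a last round.* Apply Lemma 5 with $R=R_*$ and $\theta=\theta_*$, obtaining $h_*,R',\theta'$. By (13), these same constants apply in every round. Choose $m_*\ge1$ so that $h=2^{-m_*}$ satisfies
$$h\le h_*,\qquad 2R'<1/h,\qquad 3h^n<(1-\theta')\rho .$$
Suppose round $m_*$ is reached. Until an alarm, its output mode follows the trajectory of Lemma 5. Along that trajectory,
$$|x_k-x_k(s_0)|\le2R'<1/h,\qquad |\bar x_1-w|\le\theta'\rho+h^n<\rho-2h^n .$$
Moreover, $\hat\zeta_l\in\mathcal D$ and $|U(\hat\zeta_l)|\le R'<1/h$. No alarm occurs, so there are at most $m_*$ rounds.

Before the final output mode there are finitely many events, and all signals are bounded. During that mode, (14) holds forever, whichever round it belongs to. No reset or internal-state transmission occurs after its start. The number $m_*$ depends only on the plant, $\rho$, $W$ and $L$.

*Step 3: The interconnection.* Let $[0,T)$ be the maximal interval on which the network solution is defined with locally finitely many events. On it, $|y_i-w_i|<\rho$ by construction: (11) enforces this in recovery modes, and (A2) in output modes. By Lemma 2(a), each $w_i$ is bounded by $W$ and $L$-Lipschitz on $[0,T)$.

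Suppose $T<\infty$, and extend each $w_i$ by its limit at $T$. The extension is admissible, and by causality the local loop that it drives agrees with the actual one on $[0,T)$. By Steps 1 and 2, that loop has finitely many events up to $T$, and its state and next action at $T$ are defined. By Lemma 2, there are also finitely many broadcasts and updates (3) before $T$. The network solution therefore extends past $T$, a contradiction.

Hence $T=\infty$, and Steps 1 and 2 give i) and ii), since $W$ and $L$ do not involve the initial internal states.

**2) Performance analysis.** Since $|y_i-w_i|<\rho$ for all time, Lemma 2(c) gives iii). As $|\varepsilon_i|\le W+Y+\rho$ always, we also obtain, for every $T>0$, the mean-square bound
$$\frac1T\int_0^T\varepsilon_i^2\,dt\le36\Delta^2\eta_i^2+\frac{2NLW(W+Y+\rho)^2}{\kappa^2T}.$$

**3) Exclusion of Zeno behavior.** The broadcast bound follows from (4) and $L<Y_0+\kappa$. Each agent has finitely many local events before its final output mode. In that mode, input updates are at least $h$ apart. Local output events also have a positive minimum spacing, because their threshold is constant and $\dot x_1$ is bounded. This proves iv). ∎

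**Remark 3.** On a fixed graph, the order $\Delta$ in (5) is optimal. Two leaders that start at $0$ and move monotonically to $\pm\Delta'$, with $\Delta'<\Delta$, produce the same messages. For any scheme, one of them yields $\limsup|\varepsilon_i|\ge\Delta'$. We do not claim that the factor $6\eta_i$ is optimal.

**Remark 4.** As $\rho,\kappa\to0$, the broadcast spacing in iv) tends to $\Delta/Y_0$, and this value cannot be exceeded. Suppose a scheme eventually achieves $|\varepsilon_i|\le E$ for every bounded $Y_0$-Lipschitz leader. Take a triangular wave with slopes $\pm Y_0$ and peak-to-peak height $A$. Each late sweep lasts $A/Y_0$ and changes $\bar y_i$ by at least $A-2E-2\Delta$. It therefore contains at least $(A-2E)/\Delta-2$ broadcasts of agent $i$. Letting $A\to\infty$ shows that no spacing above $\Delta/Y_0$ holds for all such leaders.

**Remark 5.** The size of the input, the number of internal-state transmissions and the final local output rate depend on the plant and may be large. The internal sensors eventually stop transmitting, but they must keep comparing their signals with their thresholds.

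## V. Necessity of Threshold Adaptation and Internal-State Transmissions

Theorem 2 adjusts thresholds online, which [1] does not, and it gives no plant-independent count of transmissions. We show that both features are unavoidable. Finite escape is a known obstruction to global output feedback [16], and adversarial choices of an unknown nonlinearity are used for discrete-time systems in [17]. Here every state may be triggered and the initial state is known.

Consider an agent of order $n\ge2$ that listens only to the leader $y_0\equiv0$:
$$\dot x_k=x_{k+1}\ \ (k<n),\qquad \dot x_n=u+f(x_{n-1},x_n),\qquad x(0)=(0,\dots,0,1), \tag{15}$$
where $f\in C^\infty(\mathbb R^2)$. This agent model belongs to the class of [1].

A *threshold scheme* receives information only at report instants, the first being $t=0$. At a report it may read the whole state. It then selects, as an arbitrary function of the data received so far:

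- a measurable, locally bounded input;
- an open set $O$ containing the current value of $(t,x_1,\dots,x_{n-1})$;
- a continuous threshold $\delta(t)\in(0,\infty]$ whose current value exceeds $|x_n-\bar x_n|$.

The next report occurs when $(t,x_1,\dots,x_{n-1})$ leaves $O$ or when $|x_n-\bar x_n|$ reaches $\delta(t)$. In the latter case $x_n$ *fires*, and $\bar x_n$ is updated. This class allows dynamic and adaptive controllers, timers and resets, and it contains the schemes of Sections III and IV.

**Theorem 3.** Suppose that under a threshold scheme no plant (15) escapes to infinity by time $1$. Then for every integer $M\ge1$ there is a plant (15) for which $x_n$ fires at least $M$ times in $[0,1]$ with a threshold below $1/M$.

Consequently, some plant (15) escapes in finite time if the number of firings of $x_n$ is capped in advance. The same holds if its threshold is bounded below by a positive continuous function of time fixed in advance.

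**Proof.** Write $c=x_{n-1}$ and $v=x_n$. While $v>0$, the coordinate $c$ increases. We can therefore change $f$ at larger values of $c$ without changing the past.

*Step 1: Construction.* We build times $0=\sigma_0<\sigma_1<\dots<1$ and smooth functions $\varphi_l:\mathbb R\to\mathbb R$, starting with $\varphi_0=0$. For $f=\varphi_l(c)$, the solution will exist on $[0,\sigma_l]$ with $v>1/2$ and $v_l:=v(\sigma_l)\ge1$. Put $c_l=c(\sigma_l)$.

Let $u,O,\delta,\bar x_n$ be those in force at $\sigma_l$, after any report at that instant. Choose $\lambda\in(0,1/2)$ and $\tau\in(0,2^{-l-1}]$ so small that
$$\delta(t)>|v_l-\bar x_n|+\lambda\quad\text{on }[\sigma_l,\sigma_l+\tau]. \tag{16}$$
Reduce $\tau$ so that, on this interval and as long as $v\in[v_l-\lambda,v_l+1]$,
$$(t,x_1,\dots,x_{n-1})\in O,\qquad \int_{\sigma_l}^t|u+\varphi_l(c)|\,ds<\lambda .$$
This choice can be made independently of the path of $v$, since $x_1,\dots,x_{n-1}$ are iterated integrals of $v$.

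Let $\varphi_{l+1}=\varphi_l+b$, where $b\ge0$ is smooth, is supported in $(c_l,c_l+\tau/2)$, and has integral at least $2(v_l+1)$. For $f=\varphi_{l+1}(c)$, let $\sigma_{l+1}$ be the first time after $\sigma_l$ at which $x_n$ fires or $v=v_l+1$. Up to $\min\{\sigma_{l+1},\sigma_l+\tau\}$, the set $O$ is not left, and
$$v(t)>v_l-\lambda+\int_{\sigma_l}^t b(c(s))\,ds. \tag{17}$$

Suppose $\sigma_{l+1}>\sigma_l+\tau$. Then $c$ crosses the whole support of $b$ at speeds between $1/2$ and $v_l+1$. The integral in (17) reaches at least $2$, which gives $v>v_l+1$, a contradiction. Hence $\sigma_{l+1}\le\sigma_l+\tau$. By (16) and (17), a firing requires $v>v_l+\lambda$. In either case $v_{l+1}>v_l$, and the construction continues.

*Step 2: The sequence $v_l$ is bounded.* Otherwise, (17) gives $v(t)\to\infty$ as $t\uparrow\sigma_\infty=\lim\sigma_l\le1$. Let $c_\infty=\lim c_l\le\infty$. Since $\varphi_j=\varphi_l$ on $(-\infty,c_l]$ for $j\ge l$, the limit $\varphi=\lim\varphi_l$ is smooth on $(-\infty,c_\infty)$.

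The curve $\Gamma=\{(c(t),v(t)):0\le t<\sigma_\infty\}$ is closed in $\mathbb R^2$, because $v\to\infty$. It lies in the open set $\{c<c_\infty\}$. Choose a smooth function $\chi$ that equals one on $\Gamma$ and whose closed support lies in that open set. Then $f=\chi(c,v)\varphi(c)$, extended by zero, is smooth on $\mathbb R^2$. By uniqueness between reports, this plant produces exactly the constructed trajectory. It escapes by time $1$, contrary to the hypothesis.

*Step 3: Conclusion.* We now have $v_{l+1}-v_l\to0$. For all large $l$, both $\sigma_l$ and $\sigma_{l+1}$ are therefore firing times, and the threshold reached at $\sigma_{l+1}$ equals $v_{l+1}-v_l$. The plant $f=\varphi_l(x_{n-1})$ has the required property for sufficiently large $l$. ∎

## VI. Conclusion

Under Assumptions 1–3 and with ideal links, unknown strict-feedback agents can track a leader globally, to an explicit accuracy, with finitely many sensor resets and finitely many transmissions of their internal states. After a finite time, the network runs on intermittent output feedback with constant thresholds. Threshold adaptation cannot be dropped, and the number of internal-state transmissions cannot be bounded uniformly over the plants. The best rate for the local output channel and the effects of noise and delay remain open.

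## Appendix A

**Proof of Lemma 2.** Put $w_0=y_0$, $\nu=\Delta+\rho$ and $e_i=w_i-\sum_{j=0}^Np_{ij}w_j$. Then $e_i$ is continuous and $|e_i-\bar e_i|\le\nu$. The jumps of $\bar e_i$ are locally finite in number and have size at most $\Delta$. Hence $\bar e_i$ has constant sign on any interval where $|\bar e_i|>\Delta$.

(a) Suppose $t$ is the first time at which some gain, say $K_i$, is raised from the value $L$. Then $w_0,\dots,w_N$ are $L$-Lipschitz on $[0,t]$. Let $t'<t$ be the last time at which $q_i$ was set to $1$, so that $K_i=L$ on $[t',t)$. Define
$$s=\sup\{\sigma\in[t',t]:|\bar e_i(\sigma)|\le\Delta\}.$$
By continuity, $|e_i(s)|\le\Delta+\nu$.

By symmetry, assume $\bar e_i(t)\ge4\Delta$. On the possibly empty interval $(s,t)$ we have $\bar e_i>\Delta$, so $\dot w_i=-L$ and $\dot e_i\le0$ almost everywhere. Therefore
$$\bar e_i(t)\le e_i(s)+\nu\le3\Delta+2\rho<4\Delta,$$
a contradiction. Thus $K_i\le L$.

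Next, let $\eta_0=0$ and
$$V=\max\{Y,\ \max_{i\ge1}(w_i-\nu\eta_i),\ \max_{i\ge1}(-w_i-\nu\eta_i)\}.$$
If $V=w_i-\nu\eta_i$, the inequalities $w_j\le V+\nu\eta_j$, $j=0,\dots,N$, give
$$e_i\ge\nu\Big(\eta_i-\sum_jp_{ij}\eta_j\Big)=\nu .$$
Hence $\bar e_i\ge0$ and $\dot w_i\le0$. The case $V=-w_i-\nu\eta_i$ is symmetric. Almost everywhere, $\dot V$ equals the derivative of an entry attaining the maximum, so $V$ is nonincreasing. This gives $|w_i|\le V(0)+\nu\eta_i\le W$.

(b) Between consecutive broadcasts, $y_j$ changes by $\Delta$. The $L$-Lipschitz signal $w_j$ therefore changes by at least $\Delta-2\rho$.

(c) By (a), each agent has at most $L/\kappa$ intervals with $q_i=0$. On each of them, $w_i$ moves monotonically at speed at least $\kappa$, so the interval has length at most $2W/\kappa$. The union of these intervals over all agents is bounded and has measure at most $2NLW/\kappa^2$.

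Outside this union, $|\bar e_i|<4\Delta$ for all $i$. With $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)^T$,
$$[(I-P)\varepsilon]_i=(y_i-w_i)+\bar e_i+\sum_{j=0}^Np_{ij}(\bar y_j-y_j).$$
The right side has modulus below $6\Delta$, and Lemma 1 gives (5). ∎

## Appendix B

**Proof of Lemma 3.** Put $G_0=1$, $F_0=0$, $G_k=g_1\cdots g_k$, and
$$F_k=G_{k-1}f_k+x_kD_kG_{k-1}+D_kF_{k-1},\qquad D_k=\partial_t+\sum_{j<k}(g_jx_{j+1}+f_j)\partial_{x_j}.$$
Successive differentiation gives
$$\xi_k=G_{k-1}x_k+F_{k-1},\qquad \dot\xi_n=G_nu+F_n .$$
Each $F_k$ is a polynomial in $x_1,\dots,x_k$ and in the partial derivatives of order at most $k-1$ of $f_j,g_j$, $j\le k$. By Assumption 3, $G_k$, $1/G_k$ and $F_k$ are bounded, uniformly in $t$, when $(x_1,\dots,x_k)$ is bounded.

Thus a bound on $x$ gives a bound on $\xi$. The converse follows recursively from $x_k=(\xi_k-F_{k-1})/G_{k-1}$. Property (8) holds for $x$ with $(\gamma_k,\phi_k)=(g_k,f_k)$. It holds for $\xi$ with $(\gamma_k,\phi_k)=(1,0)$ for $k<n$ and $(\gamma_n,\phi_n)=(G_n,F_n)$. Take $\Phi$ to dominate all these bounds. ∎

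**Proof of Lemma 4.** Fix $k$ and a subinterval $J\subset I$. Suppose that on $J$ we have $\psi_j,|\dot\psi_j|\le\Psi$ for $j\ge2$, and $|z_j|\le\theta_j<1$ for $j<k$. The bounds below depend on $\Psi,\theta_1,\dots,\theta_{k-1}$, but not on $J$ or on the trajectory.

The identities $v_j=\alpha_{j-1}+\psi_jz_j$ bound $v_1,\dots,v_k$. By (8), they also bound $\dot v_1,\dots,\dot v_{k-1}$. Starting from $|\dot\alpha_0|\le L$, the relations
$$\psi_j\dot z_j=\dot v_j-\dot\alpha_{j-1}-\dot\psi_jz_j,\qquad \dot\alpha_j=-\beta'(z_j)\dot z_j$$
successively bound $\dot\alpha_1,\dots,\dot\alpha_{k-1}$. Also $|v_{k+1}-\alpha_k|\le\Psi$, where for $k=n$ we use $|u-U|\le1$. Hence, for some constant $B\ge1$,
$$\psi_k\dot z_k=-\gamma_k\beta(z_k)+E_k,\qquad \gamma_k\ge1/B,\qquad |E_k|\le B .$$
Define $\hat\theta_k\in(0,1)$ by $\beta(\hat\theta_k)=B(B+\max\{\rho,\Psi\})$. Then, almost everywhere on $J$,
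$$|z_k|\ge\hat\theta_k\quad\Longrightarrow\quad \frac{d}{dt}|z_k|\le-1. \tag{18}$$

(a) Take $J=I$. Induction on $k$, using (18), gives $|z_k|\le\theta_k:=\max\{\theta,\hat\theta_k\}$. Put $\theta'=\max_k\theta_k$.

(b) Let $J_k=I\cap[t_0+k,\infty)$. On $J_1$ the widths $\psi_2,\dots,\psi_n$ equal one, so we may take $\Psi=1$. Suppose $|z_j|\le\hat\theta_j$ on $J_k$ for $j<k$, which is vacuous for $k=1$. Since $|z_k|<1$, (18) gives $|z_k|\le\hat\theta_k$ on $J_{k+1}$. None of these constants involves the initial data. Put $\theta_*=\max_k\hat\theta_k$. ∎

## Appendix C

**Proof of Lemma 5.** All constants below are independent of $h$, $s_0$ and the particular admissible $w$.

*Step 1: Differentiation error.* Suppose $|\dot\xi|\le B$ almost everywhere on $[s_{l-n+1},s_l]$. With $x_1$ in place of $\bar x_1$, expression (9) equals $\xi_k$ at some point of this interval, by the mean value theorem for divided differences. Using $\bar x_1$ adds an error of at most $2^{k-1}h^{n-k+1}$. Thus
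$$|\hat\xi_l-\xi(s_l)|\le(nB+2^n)h. \tag{19}$$

*Step 2: Start-up.* Fix $\max\{\theta,1/2\}<\vartheta_1<\vartheta_2<\vartheta_3<1$. With $u=0$, the vector field is bounded on $|x|\le R+1$. For small $h$, the solution therefore exists on $[s_0,t_0]$ with $|x|\le R+1$ and $|x_1-w|\le\vartheta_1\rho$. By Lemma 3, $|\xi|,|\dot\xi|\le B_0$ there, for some constant $B_0$.

For small $h$, (19) gives $|\hat\xi_{n-1}|\le B_0+1$ and $|\hat\xi_{n-1,1}-w(t_0)|\le\vartheta_2\rho$. So the widths (7) are defined, and
$$\hat\zeta_{n-1}\in C(\vartheta_2,\Psi),\qquad \Psi=1+2\big(B_0+1+\beta(\vartheta_2)\big).$$
Let $\zeta=(\xi,w,\psi)$. By (19) and uniform continuity of the $z_k$ near this compact set, $\zeta(t_0)\in C(\vartheta_3,\Psi)$ for small $h$.

*Step 3: Constants.* Let $\theta'$ be given by Lemma 4(a) for $(\vartheta_3,\Psi)$, and put $C=C(\theta',\Psi)$. Choose $r>0$ so that the closed $r$-neighborhood $C_r$ of $C$ lies in $\mathcal D$ and
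$$\zeta'\in C,\ \ |\zeta''-\zeta'|\le r\quad\Longrightarrow\quad|U(\zeta'')-U(\zeta')|\le1/2. \tag{20}$$
Choose $R'\ge R+1$ to bound $|U|$ and $\Phi(|v|)$ for $(v,w,\psi)\in C_r$. Choose $B_1\ge B_0$ to bound $|\dot\zeta|$ whenever $\zeta\in C_r$ and $|u|\le R'$. Finally, take $h_*$ small enough for Step 2 and for $(nB_1+2^n)h_*<r$.

*Step 4: Induction.* Suppose the solution exists up to $s_l$, that $\zeta\in C$ on $[t_0,s_l]$, and that $|u|\le R'$ and $|u-U(\zeta)|\le1$ on $[t_0,s_l)$. This holds for $l=n-1$.

By (19), $|\hat\zeta_l-\zeta(s_l)|<r$. Hence $\hat\zeta_l\in\mathcal D$, and the new input has modulus at most $R'$. Since $B_1h<r$, the point $\zeta(t)$ cannot reach distance $r$ from $\zeta(s_l)$ by time $s_{l+1}$. Meanwhile $|x|\le\Phi(|\xi|)\le R'$, so the solution exists up to $s_{l+1}$.

Two applications of (20) give $|u-U(\zeta)|\le1$ on $[s_l,s_{l+1})$. Lemma 4(a), applied on the whole of $[t_0,s_{l+1}]$, then gives $\zeta\in C$ there. This completes the induction and proves the stated bounds. ∎

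## Appendix D

**Proof of Theorem 1.** Apply Lemma 5 to each agent with $\theta=0$ and with $W$ replaced by its upper bound $\max\{Y,R\}+2\Delta\max_i\eta_i$. Take the least $h_*$ and the largest $\theta'$ obtained.

Let $[0,T)$ be the maximal interval on which the closed loop is defined and $|y_i-w_i|<\rho$ for all $i$. Suppose $T<\infty$. By Lemma 2(a), extending each $w_i$ by its limit at $T$ gives an admissible reference. By causality and Lemma 5, the states have limits at $T$ with $|y_i-w_i|\le\theta'\rho$, and any input update due at $T$ is defined. By Lemma 2 and the boundedness of $\dot x_i$, only finitely many events precede $T$. The interval can therefore be extended, a contradiction.

Hence $T=\infty$. Lemma 5 gives i), and Lemma 2 gives ii) and the broadcast spacing. Input updates are periodic. Each local output trigger has a constant threshold and a signal with bounded derivative, which completes iii). ∎

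## Appendix E

**Proof of Lemma 6.** By (11) and (12), $\zeta\in\mathcal D$ and $|u-U(\zeta)|\le1$ for as long as the mode is defined. Lemma 4(a), with $v=x$, confines $\zeta$ to a compact subset of $\mathcal D$, which may depend on the starting state.

On this set, $d\ge d_0>0$, the input is bounded, and $|\dot\zeta|\le B$ for some $B>0$. Consecutive resets (12) are thus at least $d_0/B$ apart. Neither escape nor accumulation of events can occur, so the solution exists on $[t_0,t_0+n+1]$.

Lemma 4(b) now gives $\zeta(t_0+n+1)\in C(\theta_*,1)$. This yields (13), with $R_*$ the maximum of $|v|$ on $C(\theta_*,1)$. ∎
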